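\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\ba}{\mathbf a}
\newcommand{\bc}{\mathbf c}
\newcommand{\bj}{\mathbf j}
\newcommand{\bp}{\mathbf p}
\newcommand{\bq}{\mathbf q}
\newcommand{\br}{\mathbf r}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\one}{\mathbf 1}
\newcommand{\LB}{\mathrm{LB}}
\newcommand{\res}{\operatorname{res}}
\allowdisplaybreaks

\begin{document}

\title{Dynamic Line Switching Under Decision-Dependent Uncertainty in Polylogarithmically Many Nested Decomposition Iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
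Line switching during a wildfire can be modeled as a multi-stage distributionally robust mixed-integer program whose failure probabilities depend on the power flows. Estrada-Garcia, Jiang, and Moreira solve a binary expansion of this model by nested decomposition and state almost sure finite convergence, without a rate. We give a deterministic nested decomposition algorithm for the model itself, with continuous states. It keeps one polynomial cut for each wildfire node and set of failed lines, and its subproblems are nodal mixed-integer linear programs. On every instance it reaches accuracy $\varepsilon$ in $O(\log^{3d+6}(1/\varepsilon))$ iterations, where $d$ is the number of ramp-limited generators and the constant depends on the instance. Once $\varepsilon$ is small enough, the switching decisions are exactly optimal. In contrast, on a fixed three-stage instance, every method based on Lagrangian, integer optimality, or piecewise linear cuts needs $\varepsilon^{-d/2}$ affine pieces, up to logarithmic factors. We also show that the earlier convergence statement fails without a further hypothesis on sampling.
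\end{abstract}

\section{Introduction}\label{sec:intro}

A grid operator facing a wildfire can open and close transmission lines to move power away from the fire. The resulting flows affect which lines fail next, so the operator faces decision-dependent uncertainty (DDU). Estrada-Garcia, Jiang, and Moreira~\cite{EJM} formulate this task as a multi-stage distributionally robust optimization (DRO) model. They replace all continuous state variables by binary expansions and apply stochastic nested decomposition (SND), which solves a sequence of mixed-integer linear programs (MILPs) at the nodes of a scenario tree. Their main theorem~\cite[Theorem~1]{EJM} states that SND finds an optimal solution of the expanded model in finitely many iterations with probability one.

This guarantee leaves open the cost of solving the original model to a given accuracy $\varepsilon$. The number of expanded states is exponential in the number of bits. Even under decision-independent uncertainty (DIU), the general iteration bounds known to us for nonconvex problems with a $d$-dimensional continuous state grow at least like $\varepsilon^{-d}$. DDU adds a further difficulty. It multiplies probabilities by costs, so the cost-to-go functions are curved although all nodal constraints are linear.

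We obtain a polylogarithmic dependence on $1/\varepsilon$ by changing the form of the cuts and the way they are selected. A cut is an inequality that is polynomial in both the state and the cost-to-go variable. One such inequality of degree $O(\log(1/\varepsilon))$ describes an entire cost-to-go function to the required accuracy, including its kinks. To find it, we arrange the backward and forward passes so that each iteration exposes a point at which some current cut is provably wrong. An ellipsoid step on the coefficients of that cut follows.

We make three contributions. Firstly, we prove that the algorithm stops after $O(\log^{3d+6}(1/\varepsilon))$ iterations (Theorem~\ref{thm:main}). No convexity or continuity of the cost-to-go functions is assumed. The hidden constant can be very large, but the algorithm adapts to the smallest degree that suffices, and in terms of this degree the bound is explicit. Secondly, we extend finite convergence to the model without binary expansion. For fixed dimensions, exactly optimal switching decisions are found in a number of iterations polynomial in the bit length of the data (Theorem~\ref{thm:exact}). Thirdly, we show that the cuts of~\cite{EJM} cannot attain these rates, however they are selected (Proposition~\ref{prop:lower}), and that the sampling rule of~\cite{EJM} can prevent convergence altogether (Proposition~\ref{prop:stall}).

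Section~\ref{sec:lit} discusses earlier work and Section~\ref{sec:model} sets up the model. The algorithm and the theorems are in Section~\ref{sec:alg}. Section~\ref{sec:case} compares cut families on an explicit instance, and Section~\ref{sec:end} concludes. The proofs are collected in the appendix.

\section{Literature Review}\label{sec:lit}

Zou, Ahmed, and Sun~\cite{ZAS} proved finite convergence of SND with binary states, and Yu and Shen~\cite{YS} applied their framework to decision-dependent moment ambiguity. For continuous or mixed-integer states under DIU, tight cuts include reverse-norm cuts~\cite{ACF}, generalized conjugacy cuts~\cite{ZS}, and ReLU cuts~\cite{DX,BK}. The closest complexity result is that of Zhang and Sun~\cite{ZS}, who obtain $O(\varepsilon^{-d})$ iterations under an exact penalty assumption. They also prove a lower bound of this order, using instances that change with $\varepsilon$. Lecl\`ere~\cite{Lec} recently bounded the iterations of randomly sampled methods polynomially in the horizon and in $1/\varepsilon$. Under DDU, Rahimian and Mehrotra~\cite{RM} give a finitely convergent method for two stages with mixed-integer first-stage decisions. Table~\ref{tab:lit} summarizes these guarantees.

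\begin{table}[ht]
\centering\small
\caption{Convergence guarantees. Rates show only the dependence on $\varepsilon$.}\label{tab:lit}
\begin{tabular}{lllll}
\hline
Work & Horizon & Type & States & Iterations\\
\hline
Zou et al.~\cite{ZAS} & Multi-stage & DIU & Binary & Finite almost surely\\
Zhang and Sun~\cite{ZS} & Multi-stage & DIU & Mixed & $O(\varepsilon^{-d})$\\
Lecl\`ere~\cite{Lec} & Multi-stage & DIU & Mixed & $O(\varepsilon^{-d-1})$ in expectation\\
Rahimian and Mehrotra~\cite{RM} & Two-stage & DDU & Mixed & Finite\\
Estrada-Garcia et al.~\cite{EJM} & Multi-stage & DDU & Binary & Finite (see Section~\ref{sec:limits})\\
\textbf{This work} & Multi-stage & DDU & Mixed & $O(\log^{3d+6}(1/\varepsilon))$\\
\hline
\end{tabular}
\end{table}

Our ingredients have several sources. Polynomial lower approximations of value functions appear in~\cite{HWL,ZCN}, where the cost-to-go variable enters linearly. Our degree bound uses the construction of Beigel, Reingold, and Spielman~\cite{BRS}, which rests on Newman's rational approximation~\cite{New}. Learning a threshold function on a grid by convex feasibility methods is due to Maass and Tur\'an~\cite{MT}, and related counterexample-guided methods compute Lyapunov functions~\cite{RS} and program invariants~\cite{ICE}. The penalization of the incoming state follows~\cite{ZS}. What we add is a decomposition that extracts correct counterexamples from nodal problems under nested worst-case expectations, and the resulting upper and lower bounds.

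\section{Distributionally Robust Line Switching with Continuous States}\label{sec:model}

We restate the compact model of~\cite{EJM} in Sections~\ref{sec:tree} and~\ref{sec:dro}. Section~\ref{sec:rep} prepares it for decomposition.

\subsection{Scenario tree and failure histories}\label{sec:tree}

The wildfire follows a scenario tree with $T$ stages. Node $n$ has children $\mathcal C(n)$ and transition probabilities $p_{nm}$. The grid has $\ell$ lines, and an availability vector $\ba\in\{0,1\}^\ell$ has at most $K$ zeros. Failures are permanent, so the next availability lies in the set $\mathcal A(\ba)$ of availability vectors $\ba'\le\ba$.

A \emph{pair} $v=(n,\ba)$ consists of a node and an availability vector. The only pair at the root is $v_1=(1,\one)$, and $V$ denotes the number of other pairs. The \emph{successors} of $v$ form the set $\mathcal W(v)=\mathcal C(n)\times\mathcal A(\ba)$. A \emph{history} is a sequence of successive pairs starting at $v_1$, and $H\ge V$ denotes the number of histories. For fixed $K$, both $V$ and $H$ are polynomial in $\ell$ and the size of the tree.

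\subsection{The multi-stage DRO model}\label{sec:dro}

As in~\cite{EJM}, $\bx$ denotes the inter-stage variables and $\by$ the intra-stage variables. Let $\bp$ be the subvector of $\bx$ that enters the constraints of the next stage, scaled to lie in $[0,1]^d$ with $d\ge1$. In line switching, $\bp$ lists the outputs of the ramp-limited generators. Let $\br\in[0,1]^d$ be a copy of the parent's $\bp$. We write $X_v$ for the set of $(\br,\bx,\by)$ that satisfy the nodal constraints at $v$, and $f_v(\bx,\by)$ for the nodal cost. The set $X_{v_1}$ fixes $\br$ at the initial state $\bp_0$.

For $v=(n,\ba)$ and $m\in\mathcal C(n)$, the ambiguity set is
\[
\mathcal P_{vm}(\bx)=\bigl\{\mathbb P\text{ on }\mathcal A(\ba):\ \mathbb E_{\mathbb P}[g(\ba,\ba')]\le\beta_m\bx+\gamma_m\bigr\},
\]
where $g$ takes values in $\{0,1\}^\ell$. The choice $g=\ba'$ gives the set of~\cite{EJM}, and $g=\ba-\ba'$ bounds failure probabilities instead. For $\bm\theta\in\mathbb R^{\mathcal W(v)}$, put
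\[
\rho_v(\bx,\bm\theta)=\sum_{m\in\mathcal C(n)}p_{nm}\max_{\mathbb P\in\mathcal P_{vm}(\bx)}\mathbb E_{\mathbb P}\bigl[\theta_{(m,\ba')}\bigr],
\]
which is zero at a leaf. Clearly,
\begin{equation}\label{eq:mono}
\bm\theta\le\bm\theta'+c\one\ \text{ and }\ c\ge0\quad\Longrightarrow\quad\rho_v(\bx,\bm\theta)\le\rho_v(\bx,\bm\theta')+c.
\end{equation}
The model asks for $z^*=Q_{v_1}(\bp_0)$, where
\begin{equation}\label{eq:Q}
Q_v(\bq)=\min_{\bx,\by:\ (\bq,\bx,\by)\in X_v}\ f_v(\bx,\by)+\rho_v\bigl(\bx,(Q_w(\bp))_{w\in\mathcal W(v)}\bigr).
\end{equation}
The following assumption is in force throughout.

\begin{assumption}\label{ass}
Each $X_v$ is nonempty, bounded, and defined by linear inequalities and binary restrictions. Each $f_v$ is affine and nonnegative on $X_v$. A number $M\ge0$ is known such that, at every point of $X_v$, we have $\mathcal P_{vm}(\bx)\ne\emptyset$ and $\beta_m\bx+\gamma_m\le\one$ for all children $m$, and $Q_w(\bp)\le M$ for all successors $w$.
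\end{assumption}

The last condition is relatively complete recourse, and such a bound $M$ is also used in~\cite[Section~4.2.1]{EJM}. Moment bounds above one are vacuous and can be clipped with auxiliary variables. The \emph{shape} of an instance consists of the tree, $\ell$, $K$, $g$, the numbers of nodal variables and constraints, and the positions of $\bp$ and of the binary variables. All remaining numbers, including $M$, are its \emph{data}.

A \emph{policy} $\pi$ assigns a point $(\br_h,\bx_h,\by_h)\in X_v$ to every history $h$, where $v$ is the last pair of $h$. Its worst-case cost $J(\pi)$ is the root value of the recursion
\[
J_h=f_v(\bx_h,\by_h)+\rho_v\bigl(\bx_h,(J_{hw})_{w\in\mathcal W(v)}\bigr),
\]
where $hw$ is $h$ extended by $w$. Its \emph{residual} is $\res(\pi)=\max_{h,w}\|\br_{hw}-\bp_h\|_\infty$, and $\pi$ is \emph{feasible} if the residual is zero. In line switching, residual $\varepsilon$ means that the scaled ramp limits are exceeded by at most $\varepsilon$ and all other constraints hold.

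\subsection{Deterministic representation and penalized cost-to-go}\label{sec:rep}

We need the dual representation of~\cite[Proposition~1]{EJM} with a bound on the multipliers.

\begin{proposition}\label{prop:dual}
At every point of $X_v$ and for $\|\bm\theta\|_\infty\le\Theta$,
\[
\rho_v(\bx,\bm\theta)=\sum_{m\in\mathcal C(n)}p_{nm}\min_{\bm\psi_m\in[0,(\ell+1)!\,\Theta]^\ell}\ \max_{\ba'\in\mathcal A(\ba)}\Bigl\{\theta_{(m,\ba')}+\bm\psi_m^\top\bigl(\beta_m\bx+\gamma_m-g(\ba,\ba')\bigr)\Bigr\}.
\]
\end{proposition}

Hence $\rho_v$ is Lipschitz for bounded $\bm\theta$, and $J$ is Lipschitz on the compact set of policies. Backward induction with~\eqref{eq:mono} now shows that the minima in~\eqref{eq:Q} are attained and that $z^*$ is the least cost of a feasible policy.

The functions $Q_v$ can be discontinuous. For $\sigma\ge1$ and $\bq\in[0,1]^d$, we therefore define
\begin{equation}\label{eq:R}
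R_v(\bq)=\min_{(\br,\bx,\by)\in X_v}\ \sigma\|\bq-\br\|_\infty+f_v(\bx,\by)+\rho_v\bigl(\bx,(R_w(\bp))_{w\in\mathcal W(v)}\bigr).
\end{equation}
Each $R_v$ is $\sigma$-Lipschitz in the maximum norm, and $0\le R_v\le Q_v$. In particular, $R_v\le M+\sigma$ for $v\ne v_1$.

Under DDU, no finite penalty need be exact. Take one line, $K=1$, a root decision $p\in[0,1]$ of cost $p/2$, survival probability at most $1-p$, and second-stage cost $\min\{y\in\{0,1\}:y\ge a-r\}$. Then $z^*=1/2$, whereas $p=1-1/(4\sigma)$ has penalized cost $1/2-1/(16\sigma)$. The exactness assumption of~\cite{ZS} is thus unavailable, and we let $\sigma$ grow with $1/\varepsilon$. Our bounds depend on $\sigma$ only through its logarithm.

\section{A Nested Decomposition Algorithm with Polynomial Cuts}\label{sec:alg}

Section~\ref{sec:limits} explains why we depart from the algorithm of~\cite{EJM}. Section~\ref{sec:design} describes the new algorithm, and Section~\ref{sec:conv} states its guarantees.

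\subsection{Limits of worst-case sampling and binary expansion}\label{sec:limits}

Algorithm~2 of~\cite{EJM} draws line failures from a distribution that is worst for the current lower approximation. The argument of~\cite{ZAS}, on which its convergence theorem relies, needs every outcome to have a positive chance of being drawn. This can fail.

\begin{proposition}\label{prop:stall}
Run Algorithm~2 of~\cite{EJM} with one scenario per iteration, initial lower approximation zero, and integer optimality cuts with lower bound zero at the sampled states. Let ties among worst-case distributions be broken using only the current nodal problem. For every $\ell\ge2$, there is a two-stage instance with binary states on which, with probability at least $1-1/\ell$, the root decision is suboptimal in every iteration.
\end{proposition}

Integer optimality cuts are Lagrangian cuts~\cite[Proposition~7]{EJM}, so both cases of~\cite[Theorem~1]{EJM} are affected. Restricting decisions to a grid is also unsafe. The problem $\min\{y:|3p-1|\le2y,\ p\in[0,1],\ y\in\{0,1\}\}$ has value $0$, but has value $1$ on every dyadic or decimal grid for $p$. The error bound in~\cite[Theorem~3]{EJM} therefore needs a further assumption. We keep the decisions continuous and use bits only to name the grid cell that contains $\bp$.

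\subsection{Algorithm design}\label{sec:design}

Given $\varepsilon\in(0,1]$, set
\[
\sigma=\frac{M+1}{\varepsilon},\qquad\eta=\frac{\varepsilon}{2^{T+3}},\qquad b=\Bigl\lceil\log_2\Bigl(d+\frac{M+\sigma+2}{\eta}\Bigr)\Bigr\rceil .
\]
Then $b=O(T+\log(d(M+2)/\varepsilon))$, $\sigma2^{-b}\le\eta$, and $2^b\ge d+2$. The stage tolerances are
\begin{equation}\label{eq:e}
e_{T+1}=0,\qquad e_t=2e_{t+1}+5\eta\quad(t=T,\dots,1),
\end{equation}
so that $e_1=5\eta(2^T-1)<\varepsilon$.

Let $\Gamma=\{0,\dots,2^b-1\}^{d+1}$. A point $\xi=(\bj,i)\in\Gamma$ stands for the state $2^{-b}\bj$ and the cost level $\eta i$. Every non-root pair $v$ holds one polynomial $G_v$ in $\xi$, and its \emph{cut} is the inequality $G_v(\xi)\ge0$. The cut is revised as the algorithm runs and need not be valid at all times. The target of the revisions is a \emph{separator} for $v$, meaning a polynomial $G$ such that, on $\Gamma$,
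\begin{equation}\label{eq:sep}
G(\bj,i)>0\ \text{ if }\ \eta i\ge R_v(2^{-b}\bj)+\eta,\qquad G(\bj,i)<0\ \text{ if }\ \eta i\le R_v(2^{-b}\bj)-\eta.
\end{equation}

A \emph{plan} at $v$ is a tuple $s=(\br,\bx,\by,\bj',(i_w)_{w\in\mathcal W(v)})$ with $(\br,\bx,\by)\in X_v$ and, for all $w\in\mathcal W(v)$,
\[
(\bj',i_w)\in\Gamma,\qquad\bj'\le2^b\bp\le\bj'+\one,\qquad G_w(\bj',i_w)\ge0.
\]
Its value at the incoming state $\bq$ is
\[
\nu_v(\bq;s)=\sigma\|\bq-\br\|_\infty+f_v(\bx,\by)+\rho_v\bigl(\bx,(\eta i_w)_w\bigr).
\]
The algorithm uses two nodal problems:
\begin{gather}
F_v(\bq)=\min_s\ \nu_v(\bq;s),\tag{F}\label{eq:F}\\
\min_{s,\ (\bj,i)\in\Gamma}\ \bigl\{\nu_v(2^{-b}\bj;s)-\eta i:\ G_v(\bj,i)\le0\bigr\}.\tag{B}\label{eq:B}
\end{gather}
Problem~\eqref{eq:F} is the usual forward problem. Problem~\eqref{eq:B} frees the incoming state, as a Lagrangian subproblem does, and looks for an attainable cost level that the cut of $v$ threatens to exclude. Let $D_k=\binom{k+d+1}{k}$ be the number of monomials in $\xi$ of degree at most $k$.

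\begin{proposition}\label{prop:milp}
Suppose all cuts have degree at most $k$, where $k\ge1$. For each of~\eqref{eq:F} and~\eqref{eq:B}, one MILP either detects infeasibility or returns a feasible solution and a number $\hat\nu$ with
\[
\text{objective value of the solution}\ \le\ \hat\nu\ \le\ \text{optimal value}+\eta.
\]
The MILP consists of one copy of $X_v$ and $O\bigl((|\mathcal W(v)|+1)D_kb+|\mathcal C(n)|\ell(b+\ell^2)\bigr)$ further variables and constraints.
\end{proposition}

From now on, solving a nodal problem means solving this MILP.

To revise its cut, pair $v$ stores a degree $k$ and an ellipsoid in $\mathbb R^{D_k}$ with center $\bc$. Its polynomial is $G_v=\bc^\top\Phi_k$, where $\Phi_k$ is the vector of monomials. Initially $k=1$ and the ellipsoid is the unit ball. For $\xi\in\Gamma$ and $\varsigma\in\{-1,1\}$, the operation $\textsc{Update}(v,\xi,\varsigma)$ intersects the ellipsoid with the halfspace
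\[
\{\bc':\ \varsigma\,\Phi_k(\xi)^\top(\bc'-\bc)\ge0\}
\]
and replaces it by the smallest ellipsoid containing the intersection. This takes $O(D_k^2)$ operations in real arithmetic. After $6kbD_k^3$ updates at degree $k$, the pair moves to degree $k+1$ and restarts from the unit ball.

A suspicious solution of~\eqref{eq:B} does not yet show that $G_v$ is wrong, because the cut of a later pair may be too optimistic. Algorithm~\ref{alg} resolves this by following the plan through all later histories. Either the plan is confirmed, or a specific later cut is found to be wrong.

\begin{algorithm}[ht]
\small
\caption{Nested decomposition with polynomial cuts}\label{alg}
\begin{algorithmic}[1]
\Loop
\State \textbf{[Backward pass]}
\State Solve~\eqref{eq:B} for the non-root pairs in order of decreasing stage $t$, until one returns $\hat\nu\le-e_{t+1}-2\eta$;
\If{such a pair is found}
\State Let $v$ be this pair and $(s,\bj,i)$ the returned solution;
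\Else
\State Set $v\gets v_1$, solve~\eqref{eq:F} at $\bp_0$ to obtain $(s,\hat\nu)$, and set $\LB\gets\hat\nu-e_2-3\eta$;
\EndIf
\State \textbf{[Forward pass]}
\State Run $\textsc{Expand}(v,s)$;
\If{a point $\xi$ was rejected at a pair $w$}
\State $\textsc{Update}(w,\xi,-1)$;
\ElsIf{$v\ne v_1$}
\State $\textsc{Update}(v,(\bj,i),+1)$;
\Else
\State \Return $\LB$ and the policy $\pi$ formed by $s$ and the plans of this forward pass;
\EndIf
\EndLoop
\Procedure{Expand}{$v,s$}\Comment{$s$ contains $\bj'$ and the levels $i_w$}
\For{$w\in\mathcal W(v)$, with $t$ the stage of $w$}
\State Solve~\eqref{eq:F} for $w$ at $2^{-b}\bj'$ to obtain $(s_w,\hat\nu_w)$;
\If{$\hat\nu_w>\eta i_w+e_{t+1}+4\eta$}
\State Reject $(\bj',i_w)$ at $w$ and end the whole forward pass;
\EndIf
\State $\textsc{Expand}(w,s_w)$;
\EndFor
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Convergence}\label{sec:conv}

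The analysis has two parts. The first shows that every update is justified and that the output is accurate.

\begin{proposition}[\textbf{Correct updates}]\label{prop:correct}
Every problem~\eqref{eq:F} met by Algorithm~\ref{alg} is feasible. At every call of $\textsc{Update}(v,\xi,\varsigma)$, we have $\varsigma G_v(\xi)\le0$, while $\varsigma G(\xi)>0$ for every separator $G$ for $v$. If the algorithm returns, then
\[
\LB\le R_{v_1}(\bp_0)\le\LB+\varepsilon,\qquad J(\pi)\le\LB+\varepsilon,\qquad\res(\pi)\le\varepsilon.
\]
\end{proposition}

The second shows that separators of low degree always exist.

\begin{proposition}[\textbf{Logarithmic degree}]\label{prop:degree}
There is an integer $\kappa\ge1$, depending only on the shape, such that every non-root pair has a separator of degree at most $\kappa b$. The order is optimal: on a fixed two-stage instance with $d=1$, separators need degree $\Omega(b)$ as $\varepsilon\to0$ along the powers of $1/2$.
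\end{proposition}

Together they give our main result.

\begin{theorem}\label{thm:main}
For every $\varepsilon\in(0,1]$, Algorithm~\ref{alg} stops and returns $\LB$ and $\pi$ with
\[
\LB\le z^*,\qquad J(\pi)\le\LB+\varepsilon,\qquad\res(\pi)\le\varepsilon.
\]
Each iteration solves at most $2H$ nodal MILPs. Moreover:
\begin{enumerate}
\item[(a)] If every non-root pair has a separator of degree at most $k$, where $k\ge1$, then no cut exceeds degree $k$ and the number of iterations is at most
\[
1+6Vk^2\binom{k+d+1}{k}^{3}b.
\]
\item[(b)] On every instance, the number of iterations is $O(b^{3d+6})$ and each MILP has $O(b^{d+2})$ variables and constraints. The implied constants depend only on the shape.
\end{enumerate}
\end{theorem}

The algorithm needs to know neither $k$ nor $\kappa$. The next theorem removes the residual and gives exact optimality of the switching decisions.

\begin{theorem}\label{thm:exact}
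Every instance has a constant $\lambda\ge1$ such that, for $\varepsilon\le1/\lambda$, the output of Algorithm~\ref{alg} has the following properties.
\begin{enumerate}
\item[(a)] The binary decisions of $\pi$ are those of an optimal policy for~\eqref{eq:Q}.
\item[(b)] Let $\pi'$ be a feasible policy with the same binary decisions that is nearest to $\pi$ in the maximum norm. It is found by one linear program, and
\[
\LB\le z^*\le J(\pi')\le\LB+(\lambda+1)\varepsilon.
\]
\end{enumerate}
If the data are rationals of at most $\tau$ bits each, one can take $\lambda=2^{c\tau}$, where $c$ depends only on the shape. For a fixed shape, $O(\tau^{3d+6})$ iterations then suffice for (a).
\end{theorem}

Thus, when the algorithm is run with $\varepsilon=1/2,1/4,\dots$, its binary decisions are optimal from some finite iteration on. The expanded model of~\cite{EJM} is the special case in which all of $\bx$ is binary. There Theorem~\ref{thm:exact} delivers the conclusion of~\cite[Theorem~1]{EJM} deterministically, since the optimal $\by$ is recovered node by node from $\bx$.

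\section{Analytical Case Study}\label{sec:case}

We now show that the gain in Theorem~\ref{thm:main} cannot be obtained by a sharper analysis of affine or piecewise linear cuts.

\subsection{Instance setup}

Take $d$ lines, $K=1$, $g=\ba'$, and $T=3$. The root has two equally likely children $m_1$ and $m_2$, each with one child. The affine function $\iota(\ba)=\one^\top\ba-d+1$ equals one if no line is down and zero otherwise.
\begin{itemize}
\item Stage 1 chooses $\bp\in[0,1]^d$ at cost $\one^\top\bp/(2d)$. The moment bounds for stage 2 equal $\one$.
\item Stage 2 sets $\bp=\br$ and $\mathbf u=\iota(\ba)\br$, at cost $2\iota(\ba)$. The moment bounds for stage 3 equal $\one-\mathbf u/d$.
\item Stage 3 pays $y\in[0,1]$ subject to $y\ge\iota(\ba)$. In addition, for every line $l$, it requires $y\ge1-r_l-a_l$ below $m_1$ and $y\ge r_l-a_l$ below $m_2$.
\end{itemize}
McCormick inequalities express $\mathbf u=\iota(\ba)\br$ exactly, so this is an instance of the compact model of~\cite{EJM}. It satisfies Assumption~\ref{ass} with $M=3$ and does not depend on $\varepsilon$.

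\subsection{Comparison of cut families}

In the usual setting, cuts are functions that lie below the cost-to-go. They certify the lower bound obtained by solving the root problem with each stage-2 cost-to-go replaced by the maximum of its cuts. We count an initial constant bound as a cut.

\begin{proposition}\label{prop:lower}
The instance has $z^*=3$. Let $0\le\varepsilon<1/4$.
\begin{enumerate}
\item[(a)] Apply binary expansion with precision $2^{-E}$, and let $1\le\mu\le E$ be an integer with $4^\mu d\,\varepsilon<1$. Any family of cuts that are affine in the bits and certify $z^*-\varepsilon$ has at least $\bigl(2^\mu/(\mu+1)\bigr)^d$ members.
\item[(b)] Without binary expansion, suppose that each cut, at $\ba=\one$, is affine on each of finitely many convex pieces covering $[0,1]^d$. For $\varepsilon>0$, certifying $z^*-\varepsilon$ takes at least $(8d\varepsilon)^{-d/2}$ pieces in total.
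\item[(c)] For $\varepsilon>0$, Algorithm~\ref{alg} returns $\LB\ge z^*-\varepsilon$ after $O(d^8\log(d/\varepsilon))$ nodal MILPs, with cuts of degree at most two.
\end{enumerate}
\end{proposition}

Part (a) covers the Lagrangian, strengthened Benders, and integer optimality cuts of~\cite{EJM}, with any multipliers and any sampling rule. Closing the gap exactly takes at least $(2^E/(E+1))^d$ of them. For fixed $d$ and precision at most $\sqrt\varepsilon$, a gap of $\varepsilon$ takes $\Omega(\varepsilon^{-d/2}/\log^d(1/\varepsilon))$. Part (b) covers ReLU and reverse $\ell_1$-norm cuts, which have at most $2^d$ pieces each.

\section{Conclusion}\label{sec:end}

We showed that the multi-stage line switching model with DDU can be solved by polylogarithmically many nodal MILPs of polylogarithmic size, without restricting the decisions to a grid. Affine and piecewise linear cuts need a power of $1/\varepsilon$, already with three stages.

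The improvement concerns accuracy, and it has limits. The constant $\kappa$ comes from quantifier elimination and can be enormous, so Theorem~\ref{thm:main}(b) does not improve the dependence on the horizon in~\cite{ZS,Lec}. The factors $V$ and $H$ grow exponentially in $K$. The comparison is among decomposition methods, and it excludes solving the extensive form in one piece. Finally, the MILPs contain large coefficients, and we have not tested the method numerically. It would be useful to learn what degree realistic grids require in Theorem~\ref{thm:main}(a).

\appendix
\section{Technical Proofs}

We use three standard results.
\begin{itemize}
\item \emph{Ellipsoid step}~\cite{GLS}. In $\mathbb R^D$, the smallest ellipsoid containing half of an ellipsoid has at most $\exp(-1/(2(D+1)))$ times its volume.
\item \emph{Quantifier elimination}~\cite{BPR}. Over the reals, every first-order formula built from polynomial inequalities with integer coefficients is equivalent to a quantifier-free formula of the same kind.
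\item \emph{Hoffman's bound}~\cite{Hof}. The distance from a point to a fixed nonempty polyhedron is at most a constant times the largest violation of its defining constraints.
\end{itemize}

\subsection{The nodal problems and the sampling example}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:dual}}]
For each child $m$, the maximum over $\mathcal P_{vm}(\bx)$ is a feasible and bounded linear program. Its dual is
\[
\min\bigl\{\phi+\bm\psi^\top(\beta_m\bx+\gamma_m):\ \bm\psi\ge0,\ \ \phi+\bm\psi^\top g(\ba,\ba')\ge\theta_{(m,\ba')}\ \ \forall\ba'\in\mathcal A(\ba)\bigr\}.
\]
The constraint matrix has entries in $\{0,1\}$ and full column rank $\ell+1$, so the optimum is attained at a vertex. By Cramer's rule, each coordinate of a vertex is at most $(\ell+1)!\,\Theta$ in absolute value. Eliminating $\phi$ gives the formula.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:stall}}]
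Let the root have one child, and take $K=1$, $\beta=0$, and $\gamma=\one$. Every distribution on $\mathcal A(\one)$ is then allowed. The root chooses $x\in\{0,1\}$ at cost $2x$. For a distinguished line $l^*$, the second-stage cost is
\[
\min\{y:\ 1\le y\le4,\ y\ge4-3x-3a_{l^*}\}.
\]
The decision $x=1$ has total cost $3$, and $x=0$ has total cost $4$.

The first iteration selects $x=0$ and draws some $\hat\ba$ whose law does not depend on $l^*$. At most one line is down in $\hat\ba$, so we can choose $l^*$ with $\Pr(\hat a_{l^*}=0)\le1/\ell$. If $\hat a_{l^*}=1$, the cut is $1-x-\|\ba-\hat\ba\|_1$. The lower approximation then equals one at $(0,\hat\ba)$ and zero at all other binary states. The unique root solution is again $x=0$, and the unique worst-case distribution is the point mass at $\hat\ba$. All later iterations repeat the same cut.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:milp}}]
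Write every grid coordinate with $b$ binary variables. The product of a binary variable and a bounded variable is represented exactly by McCormick inequalities. Each nonconstant monomial is a lower monomial times a grid coordinate, so it needs $b$ such products. Every cut is then a linear constraint, at the price of $O(D_kb)$ variables and constraints. The norm in the objective needs $O(d)$ more.

Next apply Proposition~\ref{prop:dual} with $\Theta=2^b\eta$, and restrict each $\psi_{ml}$ to integer multiples of $\eta/\ell$. This cannot decrease the minimum. It increases it by at most $\eta$, because the entries of $\beta_m\bx+\gamma_m-g$ lie in $[-1,1]$. Each $\psi_{ml}$ now has $O(b+\ell^2)$ bits, and its product with $(\beta_m\bx+\gamma_m)_l$ is linearized in the same way. The inner maxima take one constraint per successor. None of this changes the set of feasible plans. Let $\hat\nu$ be the optimal value of the resulting MILP.
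\end{proof}

\subsection{Correctness of the updates}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:correct}}]
Fix an iteration. Call a non-root pair $v$ in stage $t$ \emph{sound} if $G_v(\bj,i)>0$ for all $(\bj,i)\in\Gamma$ with $\eta i\ge R_v(2^{-b}\bj)+e_t$. We repeatedly use that a $\sigma$-Lipschitz function changes by at most $\eta$ between $\bp$ and $2^{-b}\bj'$ when $\bj'\le2^b\bp\le\bj'+\one$.

\emph{Step 1: If $v$ is in stage $t$ and all its successors are sound, then}
\begin{equation}\label{eq:upper}
F_v(\bq)\le R_v(\bq)+e_{t+1}+2\eta\qquad\text{for all }\bq\in[0,1]^d.
\end{equation}
Take a minimizer of~\eqref{eq:R}, choose a grid cell $\bj'$ containing its $\bp$, and put $i_w=\lceil(R_w(2^{-b}\bj')+e_{t+1})/\eta\rceil$. Then $0\le i_w\le(M+\sigma+2)/\eta\le2^b-1$. By soundness, this defines a plan. Since $\eta i_w\le R_w(\bp)+e_{t+1}+2\eta$, inequality~\eqref{eq:mono} gives~\eqref{eq:upper}.

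\emph{Step 2: Every pair that the backward pass examines without stopping is sound.} Let $v$ be such a pair, in stage $t$. Its successors were examined earlier and are sound by induction. Suppose $G_v(\bj,i)\le0$. By Step~1, problem~\eqref{eq:B} is feasible. As the pass did not stop, its optimal value is at least $\hat\nu-\eta>-e_{t+1}-3\eta$. Hence
\[
\eta i<F_v(2^{-b}\bj)+e_{t+1}+3\eta\le R_v(2^{-b}\bj)+e_t,
\]
which proves soundness.

Every problem~\eqref{eq:F} solved in this iteration belongs to a pair whose successors were all examined without stopping. Each such problem is therefore feasible, and its returned value satisfies
\begin{equation}\label{eq:hat}
\hat\nu\le R_v(\bq)+e_{t+1}+3\eta,
\end{equation}
where $v$, $t$, and $\bq$ are its pair, stage, and incoming state.

\emph{Step 3: The cost of a confirmed plan.} Suppose $\textsc{Expand}(v,s)$ finishes without a rejection, with $v$ in stage $t$. Along its recursion tree, define the penalized cost
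\[
\tilde J_v(\bq)=\sigma\|\bq-\br\|_\infty+f_v(\bx,\by)+\rho_v\bigl(\bx,(\tilde J_w(\bp))_w\bigr).
\]
Here $(\br,\bx,\by)$ comes from $s$, and $\tilde J_w$ belongs to the recursive call on $s_w$. We claim that, for all $\bq$,
\begin{equation}\label{eq:confirm}
R_v(\bq)\le\tilde J_v(\bq)\le\nu_v(\bq;s)+e_{t+1}+\eta.
\end{equation}
The first inequality follows by induction from~\eqref{eq:mono} and~\eqref{eq:R}. The second is clear at a leaf. Otherwise, the induction hypothesis and the absence of a rejection give, for each successor $w$,
\[
\tilde J_w(\bp)\le\tilde J_w(2^{-b}\bj')+\eta\le\hat\nu_w+e_{t+2}+2\eta\le\eta i_w+2e_{t+2}+6\eta=\eta i_w+e_{t+1}+\eta.
\]
Now apply~\eqref{eq:mono}.

\emph{Step 4: The updates.} Suppose $(\bj',i_w)$ is rejected at $w$ in stage $t$. It is part of a plan, so $G_w(\bj',i_w)\ge0$. The rejection test and~\eqref{eq:hat} give
\[
\eta i_w<\hat\nu_w-e_{t+1}-4\eta\le R_w(2^{-b}\bj')-\eta.
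\]
Thus every separator for $w$ is negative at this point.

Suppose instead that $\textsc{Update}(v,(\bj,i),+1)$ is called, with $v$ in stage $t$. The constraint of~\eqref{eq:B} gives $G_v(\bj,i)\le0$, and the stopping test gives $\nu_v(2^{-b}\bj;s)-\eta i\le-e_{t+1}-2\eta$. By~\eqref{eq:confirm}, $R_v(2^{-b}\bj)\le\eta i-\eta$. Thus every separator for $v$ is positive at this point.

\emph{Step 5: The output.} At the root, \eqref{eq:hat} and~\eqref{eq:confirm} yield
\[
\LB\le R_{v_1}(\bp_0)\le\tilde J_{v_1}(\bp_0)\le\hat\nu+e_2+\eta=\LB+2e_2+4\eta\le\LB+\varepsilon.
\]
Dropping the penalties shows that $J(\pi)\le\tilde J_{v_1}(\bp_0)$. Finally, consider a history $hw$ with $w$ in stage $t$, and let $\bq=2^{-b}\bj'$ be the state at which its plan was computed. All terms of $\nu_w$ are nonnegative, so~\eqref{eq:hat} gives
\[
\sigma\|\bp_h-\br_{hw}\|_\infty\le\hat\nu_w+\eta\le R_w(\bq)+e_{t+1}+4\eta\le R_w(\bp_h)+e_{t+1}+5\eta\le M+1=\sigma\varepsilon.
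\]
Hence $\res(\pi)\le\varepsilon$.
\end{proof}

\subsection{Separators of logarithmic degree}

For $k\ge1$, we have $3\le D_k\le(d+2)^k\le2^{kb}$. On $\Gamma$, every entry of $\Phi_k$ is an integer between $0$ and $2^{kb}$. The next lemma is the standard weight bound for threshold functions.

\begin{lemma}\label{lem:int}
Suppose a real polynomial of degree at most $k$ is positive on $\Gamma^+\subseteq\Gamma$ and negative on $\Gamma^-\subseteq\Gamma$. Then there is an integer vector $\bc^*$ with $\|\bc^*\|_\infty\le2^{2kbD_k}$ such that $\Phi_k^\top\bc^*\ge1$ on $\Gamma^+$ and $\Phi_k^\top\bc^*\le-1$ on $\Gamma^-$.
\end{lemma}

\begin{proof}
We may assume $\Gamma^+\cup\Gamma^-\ne\emptyset$. By scaling, the required inequalities define a nonempty polyhedron of coefficient vectors. A minimal face is the solution set of some linearly independent constraints taken with equality. Choose a nonsingular square submatrix of this system using all its rows, and set the other coordinates to zero. Multiply the resulting solution by the absolute value of the determinant, which is a positive integer. The inequalities still hold. By Cramer's rule, the coordinates are now integers of absolute value at most $D_k!\,2^{kbD_k}\le2^{2kbD_k}$.
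\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:degree}}]
\emph{Step 1: A description of bounded size.} Regard the data, $\sigma$, $\eta$, and $2^{-b}$ as free real variables. The recursion~\eqref{eq:R} consists of finitely many minima and maxima over sets given by polynomial inequalities, with binary restrictions written as $z^2=z$. Hence the statement $\eta i\ge R_v(2^{-b}\bj)$ is a first-order formula determined by the shape and by $v$.

Eliminate the quantifiers and then substitute the values of the free parameters. We obtain real polynomials $A_1,\dots,A_N$ in $\xi=(\bj,i)$, of degree at most $\delta$, such that the statement is a Boolean function of the conditions $A_l(\xi)>0$. The numbers $N,\delta\ge1$ can be chosen to depend only on the shape.

\emph{Step 2: Integer coefficients.} Since $\Gamma$ is finite, subtracting a small positive constant from $A_l$ makes it nonzero on $\Gamma$ without changing where it is positive. By Lemma~\ref{lem:int}, we may then replace it by a polynomial with the same signs and
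\[
1\le|A_l(\xi)|\le D_\delta\,2^{2\delta bD_\delta}\,2^{\delta b}\le2^B\quad(\xi\in\Gamma),\qquad B=2\delta b(D_\delta+1).
\]
So there is a function $\chi:\{\pm1\}^N\to\{\pm1\}$ such that, on $\Gamma$, the value $\chi(\operatorname{sgn}A_1,\dots,\operatorname{sgn}A_N)$ is $1$ exactly when $\eta i\ge R_v(2^{-b}\bj)$.

\emph{Step 3: One polynomial.} We follow~\cite{BRS,New}. Let $Z(u)=\prod_{e=0}^{B}(u+2^e)$. For $1\le u\le2^B$, every ratio $|2^e-u|/(2^e+u)$ is below one, and the ratio with $2^e\le u<2^{e+1}$ is below $1/3$. Thus $|Z(-u)|\le Z(u)/3$. Put $\mu=\lceil\log_3(2N)\rceil$ and
\[
G=\sum_{\bm\varsigma\in\{\pm1\}^N}\chi(\bm\varsigma)\prod_{l=1}^NZ(\varsigma_lA_l)^\mu .
\]
At $\xi\in\Gamma$, the term with $\varsigma_l=\operatorname{sgn}A_l(\xi)$ for all $l$ has absolute value $\prod_lZ(|A_l(\xi)|)^\mu>0$. Relative to it, the absolute values of the other terms sum to at most
\[
(1+3^{-\mu})^N-1\le\exp(1/2)-1<1.
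\]
Hence $G(\xi)$ has the sign of this term, and $G$ is a separator. Since $B+1\le3\delta bD_\delta$, its degree is at most $N\mu(B+1)\delta\le\kappa b$, where $\kappa=3N\mu\delta^2D_\delta$.

\emph{Step 4: Optimality of the order.} Sherstov~\cite{She} proved that a polynomial on $\{\pm1\}^{2n}$ whose sign represents the conjunction of two majority functions, each on $n$ separate variables, has degree $\Omega(\log n)$. Take $K=0$ and a single leaf with cost $1+|r-1/2|$, modeled by an auxiliary variable. Then $R(q)=1+|q-1/2|$.

Let $\varepsilon$ be a power of $1/2$, so that $n=1/(8\eta)+1$ is an odd integer. Let $\alpha$ and $\alpha'$ be the sums of two disjoint groups of $n$ variables in $\{\pm1\}$, and substitute
\[
j=2^b\bigl(1/2+\eta(\alpha-\alpha')\bigr),\qquad i=1/\eta+\alpha+\alpha'.
\]
This point lies in $\Gamma$, because $2^b\eta$ is an integer, $2n\eta<1/2$, and $2/\eta<2^b$. It satisfies $\eta i-R(2^{-b}j)=2\eta\min\{\alpha,\alpha'\}$, and $\alpha,\alpha'$ are odd. After this affine substitution, any separator therefore sign-represents the conjunction of two majorities. Its degree is $\Omega(\log n)=\Omega(b)$.
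\end{proof}

\subsection{The convergence theorems}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
For (a), fix a non-root pair and suppose that it has reached degree $k$. Write $D=D_k$. Apply Lemma~\ref{lem:int} to the two sets in~\eqref{eq:sep} to obtain $\bc^*$. On $\Gamma$, we have $\|\Phi_k\|_2\le\sqrt D\,2^{kb}<2^{2kb}$. Hence every vector within Euclidean distance $2^{-2kb}$ of $\bc^*$ defines a separator. These vectors have norm at most $\sqrt D\,2^{2kbD}+1\le2^{kb(2D+1)}$. Positive multiples of separators are separators, so the unit ball contains a ball of separators of radius
\[
2^{-kb(2D+3)}\ge2^{-3kbD}.
\]
By Proposition~\ref{prop:correct}, the halfspace of every update contains all separators. The small ball thus stays inside the ellipsoid. After $u$ updates at degree $k$, comparing volumes gives $\exp(-u/(2(D+1)))\ge2^{-3kbD^2}$. Since $D\ge3$,
\[
u\le6(\ln2)\,kbD^2(D+1)<6kbD^3.
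\]
The pair therefore never leaves degree $k$. In total it is updated at most $\sum_{k'\le k}6k'bD_{k'}^3\le6k^2bD_k^3$ times. Every iteration that does not return makes one update, which proves (a).

For (b), take $k=\kappa b$ by Proposition~\ref{prop:degree}. Then $D_k=O(b^{d+1})$, and the claims follow from (a) and Proposition~\ref{prop:milp}. In particular, the algorithm stops. The output guarantees follow from Proposition~\ref{prop:correct} and $R_{v_1}(\bp_0)\le z^*$. An iteration solves at most $V$ problems~\eqref{eq:B} and at most $H$ problems~\eqref{eq:F}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:exact}}]
For $\lambda\ge1$, let $S(\lambda)$ be the following statement. For every $\varepsilon\in(0,1/\lambda]$ and every policy $\pi$ with $\res(\pi)\le\varepsilon$ and $J(\pi)\le z^*+\varepsilon$, some optimal policy has the same binary decisions as $\pi$, and every nearest feasible policy $\pi'$ with these decisions satisfies $J(\pi')\le J(\pi)+\lambda\varepsilon$. By Theorem~\ref{thm:main}, $S(\lambda)$ implies (a) and (b).

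We first show that $S(\lambda)$ holds for all large $\lambda$. The policies with given binary decisions $\zeta$ form a polytope, and there are finitely many $\zeta$. If such a polytope contains no feasible policy, the residual is bounded away from zero on it. For small $\varepsilon$, the polytope containing $\pi$ therefore contains a feasible policy. Hoffman's bound and the Lipschitz continuity of $J$ give a constant $C$, common to all $\zeta$, with $J(\pi')\le J(\pi)+C\varepsilon$. The least cost $z_\zeta$ of a feasible policy with decisions $\zeta$ then satisfies $z_\zeta\le z^*+(C+1)\varepsilon$. There are finitely many values $z_\zeta$, so $z_\zeta=z^*$ when $\varepsilon$ is small enough.

For the last claim, note that $S(\lambda)$ is a first-order formula in $\lambda$ and the data, determined by the shape. After quantifier elimination, its truth depends only on the signs of a fixed finite set of integer polynomials. Substitute the rational data and clear denominators. This gives integer polynomials in $\lambda$ with coefficients of absolute value $2^{O(\tau)}$. By Cauchy's root bound, those that are not identically zero have no root in $[2^{c\tau},\infty)$, for some $c$ depending only on the shape. The truth value of $S$ is constant on this interval. It is true for large $\lambda$, so $S(2^{c\tau})$ holds. With $\varepsilon=2^{-c\tau}$ we have $b=O(\tau)$, and Theorem~\ref{thm:main}(b) applies.
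\end{proof}

\subsection{The case study}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:lower}}]
Let $\bp$ be the root decision. Stage 3 costs one if no line is down. If line $l$ is down, it costs $1-p_l$ below $m_1$ and $p_l$ below $m_2$. When a line is already down in stage 2, the stage-2 cost-to-go is thus affine in $\bp$ and at most one. Otherwise line $l$ must fail next with probability at least $p_l/d$, and equality is a worst case because no failure is the most expensive outcome. The two stage-2 cost-to-go functions at $\ba=\one$ are therefore
\[
Q_1(\bp)=3-\frac{\|\bp\|_2^2}{d},\qquad Q_2(\bp)=3-\frac{\one^\top\bp-\|\bp\|_2^2}{d}.
\]
Both are at least two. The root ambiguity sets allow all distributions, so the worst case is $\ba=\one$, and every root decision has total cost $3$. Binary expansion does not change these values on the grid, since stage 2 only copies $\bp$ or sets variables to zero.

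Suppose that some cuts certify $3-\varepsilon$, and fix a feasible root decision $\bp$. For $e=1,2$, the largest value of a cut for $m_e$ at $\bp$, over all $\ba$, is at most $Q_e(\bp)$. The two shortfalls average to at most $\varepsilon$. Hence this largest value is at least $Q_e(\bp)-2\varepsilon>1$, and it must be attained at $\ba=\one$. We conclude that at every feasible $\bp$, each of $Q_1$ and $Q_2$ is within $2\varepsilon$ of one of its cuts.

(a) Consider the grid points whose coordinates use only the bits of weight $2^{-1},\dots,2^{-\mu}$, with exactly $\lfloor\mu/2\rfloor$ ones in each coordinate. There are $\binom{\mu}{\lfloor\mu/2\rfloor}^d\ge(2^\mu/(\mu+1))^d$ of them. Suppose one cut for $m_1$ is within $2\varepsilon$ of $Q_1$ at two such points $\bp\ne\bp'$. Let $\Delta\ge0$ be $Q_1$ minus this cut.

Let $\alpha_l$ be the total weight of the bits set in $p_l$ but not in $p_l'$, and define $\alpha_l'$ symmetrically. In a coordinate where the points differ, these two sets of bits are nonempty and disjoint, so $\alpha_l\alpha_l'\ge2\cdot4^{-\mu}$. Write $\vee$ and $\wedge$ for the bitwise maximum and minimum. Since the cut is affine in the bits,
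\[
0\le\Delta(\bp\vee\bp')+\Delta(\bp\wedge\bp')=\Delta(\bp)+\Delta(\bp')-\frac2d\sum_l\alpha_l\alpha_l'\le4\varepsilon-\frac{4}{4^\mu d}<0.
\]
This contradiction shows that each of the points needs its own cut.

(b) On one convex piece of a cut for $m_2$, let $\Delta\ge0$ be $Q_2$ minus the cut. If $\Delta\le2\varepsilon$ at two points $\bp,\bp'$ of this piece, then
\[
0\le\Delta\Bigl(\frac{\bp+\bp'}2\Bigr)\le2\varepsilon-\frac{\|\bp-\bp'\|_2^2}{4d}.
\]
The points of the piece with $\Delta\le2\varepsilon$ thus lie in a cube of side $\sqrt{8d\varepsilon}$. These cubes cover $[0,1]^d$, and comparing volumes gives the bound.

(c) At every non-root pair, $Q_v$ is a polynomial of degree at most two and is $2$-Lipschitz in the maximum norm. Since $\sigma\ge4$, backward induction gives $R_v=Q_v$ at these pairs, and $R_{v_1}(\bp_0)=z^*$. The polynomial $\eta i-Q_v(2^{-b}\bj)$ is a separator. Apply Theorem~\ref{thm:main}(a) with $k=2$, $V,H=O(d)$, and $b=O(\log(d/\varepsilon))$. Proposition~\ref{prop:correct} gives $\LB\ge z^*-\varepsilon$.
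\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ACF} S. Ahmed, F. G. Cabral, and B. Freitas Paulo da Costa. Stochastic Lipschitz dynamic programming. \emph{Mathematical Programming} 191, 2022.
\bibitem{BK} A. Bansal and S. K\"u\c{c}\"ukyavuz. SDDmiP.jl: A software package with a provably convergent Benders algorithm for multi-stage stochastic mixed-integer programming. arXiv:2608.05567, 2026.
\bibitem{BPR} S. Basu, R. Pollack, and M.-F. Roy. \emph{Algorithms in Real Algebraic Geometry}. Second edition, Springer, 2006.
\bibitem{BRS} R. Beigel, N. Reingold, and D. Spielman. PP is closed under intersection. \emph{Journal of Computer and System Sciences} 50, 1995.
\bibitem{DX} H. Deng and W. Xie. On the ReLU Lagrangian cuts for stochastic mixed integer programming. Preprint, 2024.
\bibitem{EJM} J.-A. Estrada-Garcia, R. Jiang, and A. Moreira. Dynamic transmission line switching amidst wildfire-prone weather under decision-dependent uncertainty. arXiv:2507.13611, 2025.
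\bibitem{ICE} P. Garg, C. L\"oding, P. Madhusudan, and D. Neider. ICE: A robust framework for learning invariants. In \emph{Computer Aided Verification}, 2014.
\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz, and A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{Hof} A. J. Hoffman. On approximate solutions of systems of linear inequalities. \emph{Journal of Research of the National Bureau of Standards} 49, 1952.
\bibitem{HWL} M. Hohmann, J. Warrington, and J. Lygeros. A moment and sum-of-squares extension of dual dynamic programming with application to nonlinear energy storage problems. arXiv:1807.05947, 2018.
\bibitem{Lec} V. Lecl\`ere. SDDP has polynomial iteration complexity in the horizon. arXiv:2610.12713, 2026.
\bibitem{MT} W. Maass and G. Tur\'an. How fast can a threshold gate learn? In \emph{Computational Learning Theory and Natural Learning Systems}, volume 1, MIT Press, 1994.
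\bibitem{New} D. J. Newman. Rational approximation to $|x|$. \emph{Michigan Mathematical Journal} 11, 1964.
\bibitem{RM} H. Rahimian and S. Mehrotra. On the relevance of incorporating decision dependence in distributional ambiguity. arXiv:2609.33926, 2026.
\bibitem{RS} H. Ravanbakhsh and S. Sankaranarayanan. Learning control Lyapunov functions from counterexamples and demonstrations. arXiv:1804.05285, 2018.
\bibitem{She} A. A. Sherstov. The intersection of two halfspaces has high threshold degree. \emph{SIAM Journal on Computing} 42, 2013.
\bibitem{YS} X. Yu and S. Shen. Multistage distributionally robust mixed-integer programming with decision-dependent moment-based ambiguity sets. \emph{Mathematical Programming} 196, 2022.
\bibitem{ZS} S. Zhang and X. A. Sun. Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization. \emph{Mathematical Programming} 196, 2022.
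\bibitem{ZCN} S. Zhong, Y. Cui, and J. Nie. Towards global solutions for nonconvex two-stage stochastic programs: A polynomial lower approximation approach. \emph{SIAM Journal on Optimization} 34, 2024.
\bibitem{ZAS} J. Zou, S. Ahmed, and X. A. Sun. Stochastic dual dynamic integer programming. \emph{Mathematical Programming} 175, 2019.
\end{thebibliography}

\end{document}
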